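# A Sharp Spectral Threshold for Positional Identifiability under Hybrid Graph Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting arguments show when an encoding built from anchor distances and spectral energies is too short to identify nodes. They do not say on which graphs a short encoding succeeds. We determine how much spectral gap guarantees success on $d$-regular graphs. Suppose that the second adjacency eigenvalue is at most $2\sqrt{d-1}+\gamma/\ln n$ and that the girth tends to infinity, however slowly. The worst-case cost of identifying every node jumps at an explicit constant $\kappa_d$, with $\kappa_3\approx1.58$. For $\gamma<\kappa_d$, $O(\log n)$ random anchors suffice on every such graph, and this order is optimal for distance codes. For $\gamma>\kappa_d$, the worst-case number of anchors is $n^{1-\kappa_d/\gamma+o(1)}$, even if they are placed optimally and all projector energies are supplied at unlimited precision. With no girth assumption, $O(\log n)$ random anchors give vanishing localization error on all Ramanujan graphs.

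## 1 Introduction

Graph neural networks and graph Transformers use positional encodings to tell nodes apart. Two standard ingredients are distances to a few anchors (You et al., 2019; Li et al., 2020) and invariant functions of Laplacian eigenvectors (Lim et al., 2023).

Yan et al. (2026a) analyzed their combination as an observation map. They proved that localization fails when the code budget is below $\log n$, and they left achievability open. A budget condition alone cannot give achievability. On a complete binary tree, every pair of sibling leaves needs its own anchor, whatever invariant spectral features are added. A positive theorem must therefore use some property of the graph.

**Motivation:** A hybrid encoder already computes the lowest Laplacian eigenvalues. *Can the spectral gap certify that logarithmically many anchors identify the nodes, and exactly how much gap is needed?*

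The answer lies very close to the Ramanujan bound $2\sqrt{d-1}$. Meeting that bound is enough, and missing it by any fixed amount is not. We locate the transition between these cases, including its constant.

**Outline & Primary Contributions:**

1. We prove a deterministic achievability theorem. If the second eigenvalue exceeds the Ramanujan bound by at most $\varepsilon$, then for every $\kappa<\kappa_d$, a locally tree-like node is distinguished from any other node by $\Omega(\min\{n,e^{\kappa/\varepsilon}\})$ possible anchors (Theorem 3).
2. We construct graphs showing that $\kappa_d$ is best possible. No invariant spectral code separates their hard pairs (Theorem 4).
3. We deduce the phase transition stated in the abstract (Corollary 5). We also show that $O(\log n)$ anchor distances per node determine all edges of a Ramanujan graph of large girth (Corollary 6).

Section 2 discusses earlier work, Section 3 fixes the model, and Section 4 states the results.

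## 2 Literature Review

### 2.1 Hybrid Encodings and Metric Dimension

The least number of anchors that separates all nodes is the metric dimension (Slater, 1975; Harary and Melter, 1976). For random regular graphs, Mathieu and Zhou (2021) bounded it by $O(\log^2n)$ and reconstructed the graph from $O(n\log^2n)$ distance queries. Díaz et al. (2025) proved entropy lower bounds for sparse Erdős–Rényi graphs.

For hybrid codes on random regular graphs, Yan et al. (2026b) obtain collision information of order $1/\log n$ per anchor. Their achievability results use either a Gaussian surrogate for the eigenvectors or an assumption on spectral collisions.

### 2.2 Distances in Ramanujan Graphs

Typical distances in Ramanujan graphs are $(1+o(1))\log_{d-1}n$ (Lubetzky and Peres, 2016; Sardari, 2019). The window is bounded when the girth is logarithmic (Nestoridi and Sarnak, 2021). Closest to our work, Altschuler (2026) shows that neighborhoods of arbitrary sets in Ramanujan graphs grow at the tree rate up to a constant factor.

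### 2.3 Planting in Near-Ramanujan Graphs

Kahale (1995), Alon et al. (2021), and McKenzie and Mohanty (2021) insert gadgets into Ramanujan graphs to produce poor vertex expansion or localized eigenvectors. Alon et al. glue trees along all their leaves at once, at a constant cost in the eigenvalue. We use the same planting strategy, but glue gradually.

### 2.4 Relation to Our Work

Growth estimates that lose a large constant cannot separate two nodes, because the ball around a pair is at most twice the size of the larger individual ball. We instead measure the rate at which two breadth-first fronts can merge. Matching upper and lower bounds on that rate are the new ingredient.

Some tools are borrowed. Lemma 1 is a quantitative variant of a bound of Hsieh et al. (2024). The proof of Lemma 2 starts from the spanning-tree path matrix of Stark and Terras (1996). The planting step uses the IMS localization formula from Schrödinger operator theory.

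## 3 Problem Formulation

Fix $d\ge3$ and put $q=d-1$. Let $G=(V,E(G))$ be a connected simple $d$-regular graph on $n$ vertices. Let $A$ be its adjacency matrix and $\mu_2$ the second largest eigenvalue of $A$, so that the normalized Laplacian has gap $1-\mu_2/d$. The *spectral excess* is

$$\varepsilon(G)=\max\{0,\ \mu_2-2\sqrt q\}.$$

Ramanujan graphs have excess zero. We assume nothing about negative eigenvalues.

For a set $\mathcal A$ of $k$ anchors, the hybrid map is

$$F(v)=\big(D_{\mathcal A}(v),Z(v)\big),\qquad D_{\mathcal A}(v)=\big(d_G(v,a)\big)_{a\in\mathcal A}.$$

Here $Z$ is any node code invariant under the automorphisms of $G$. The main example is the list of projector energies $n(P_\lambda)_{vv}$, for any family of eigenspaces and any quantization. For simple eigenvalues these are the usual squared eigenvector entries. Random anchors are sampled uniformly without replacement.

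The optimal error in recovering a uniform node from its code is (Yan et al., 2026a)

$$\mathrm{Err}^*(F)=1-|\mathrm{Im}(F)|/n.\tag{1}$$

For $u\ne v$, put

$$\Delta(u,v)=\{a\in V: d_G(a,u)\ne d_G(a,v)\}.$$

We call the vertices of $\Delta(u,v)$ *resolving* and all others *tied*. A vertex is *$R$-tree-like* if its ball of radius $R$ induces a tree.

Unless stated otherwise, the constants $c,C>0$ depend only on $d$.

## 4 Theoretical Analysis

We first turn the spectral gap into a constraint on collisions in breadth-first search. Optimizing under that constraint gives $\kappa_d$. All proofs appear in Appendix A.

### 4.1 Collisions in breadth-first search

For $W\subseteq V$, let $\rho(W)$ be the spectral radius of the non-backtracking matrix of $G[W]$. It is the exponential growth rate of non-backtracking walks inside $W$.

**Lemma 1.** *Suppose $\varepsilon(G)\le\varepsilon$, and put $s_0=\varepsilon^{1/2}q^{-1/4}$. If $\ell\ge1$ is odd and $|W|\le nq^{-\ell}$, then*

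$$\rho(W)\le(3\ell+3)^{1/\ell}\sqrt q\,e^{s_0}.$$

Fix a nonempty source set $S$. The *level* of $x$ is $|x|=d_G(x,S)$, and its *mass* is $q^{-|x|}$. Give each vertex outside $S$ a parent on the preceding level. This defines a forest $T$.

An edge $xy$ outside $T$ is a *link*. Its level is $\min\{|x|,|y|\}$, and its weight is

$$\omega_{xy}=q^{-(|x|+|y|+1)/2}.$$

**Lemma 2 (Link inequality).** *Let $1\le r_0<r_1$ and $W=\{x:r_0\le|x|\le r_1\}$. Suppose $\rho(W)<\sqrt q\,e^s$ with $s>0$. For integers $1\le J\le K$, put $h=\sum_{j=J}^Ke^{-sj}$. Let $\mathcal E$ be a set of links with both ends on levels in $[r_0+K,r_1]$. If $\psi:W\to[0,1]$ is constant along the edges of $T[W]$, then*

$$\sum_{xy\in\mathcal E}\omega_{xy}\big(2\psi(x)\psi(y)-4q^{1-J}\big)\le\frac{q\,e^s(r_1-r_0+1)}{(q-1)h^2}\sum_{|x|=r_0}q^{-r_0}\psi(x)^2 .$$

### 4.2 Resolution bound and matching construction

Define

$$\Psi(z)=\max_{0\le y\le1}\Big\{(1-y^2)\Big(z+\frac{q-1}{2q}z^3\Big)+y\Big(1-\frac{z^2}q\Big)\Big\},\tag{2}$$

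$$z_0=q\sqrt{\frac2{q-1}},\qquad\tau=\int_0^{z_0}\frac{2\,dz}{\Psi(z)},\qquad\kappa_d=\frac{(q-1)\ln q}{\sqrt q}\,\tau .\tag{3}$$

The function $\Psi$ is continuous and positive on $[0,\infty)$. For small $z$, its maximizer is $y=1$. Numerical integration gives $\kappa_3\approx1.58$.

In the proofs, $z^2$ is the ratio of resolving to tied vertices on a level of the search from $\{u,v\}$. Resolving vertices disappear when the fronts of $u$ and $v$ meet each other or meet tied vertices. The two terms of (2) represent these two mechanisms, and $y$ divides the spectral excess between them.

**Theorem 3 (Resolution bound).** *For each $0<\kappa<\kappa_d$ there are $R$ and $c>0$, depending only on $d$ and $\kappa$, with the following property. If $\varepsilon>0$, $\varepsilon(G)\le\varepsilon$, $u$ is $R$-tree-like, and $v\ne u$, then*

$$|\Delta(u,v)|\ge c\min\{n,\ e^{\kappa/\varepsilon}\}.$$

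**Theorem 4 (Matching construction).** *Fix $\kappa>\kappa_d$ and $g$. For every sufficiently small $\varepsilon>0$ and every even $N\ge e^{\kappa/\varepsilon}$, there is a connected $d$-regular graph with $2N\le n\le3N$, girth at least $g$, and $\varepsilon(G)\le\varepsilon$, on which every hybrid map with $k$ anchors satisfies*

$$\mathrm{Err}^*(F)\ge e^{-\kappa/\varepsilon}-k/n .$$

In particular, any fixed positive excess allows graphs on which $o(n)$ anchors leave the error bounded away from zero.

### 4.3 Phase transition and edge recovery

**Corollary 5 (Sharp threshold).** *Fix $\gamma>0$. Consider sequences of $d$-regular graphs with girth tending to infinity and $\varepsilon(G)\le\gamma/\ln n$.*

*(a) If $\gamma<\kappa_d$, then $O_{d,\gamma}(\ln n)$ random anchors give $\mathrm{Err}^*(F)=0$ with probability at least $1-1/n$. Without the girth assumption, they give $\mathrm{Err}^*(F)\to0$ in probability. Any $o(\ln n)$ anchors give $\mathrm{Err}^*(D_{\mathcal A})\to1$.*

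*(b) If $\gamma\ge\kappa_d$, then $n^{1-\kappa_d/\gamma+o(1)}$ random anchors give $\mathrm{Err}^*(F)=0$ with probability at least $1-1/n$.*

*(c) If $\gamma>\kappa_d$, then along some such sequence every injective hybrid map has at least $n^{1-\kappa_d/\gamma-o(1)}$ anchors.*

Thus Ramanujan graphs of growing girth have metric dimension $\Theta(\log n)$. Their codes also carry the graph structure.

**Corollary 6 (Edge recovery).** *There are $\gamma_0,R,C>0$, depending only on $d$, such that the following holds for large $n$. Suppose $\varepsilon(G)\le\gamma_0/\ln n$, and choose at least $C\ln n$ random anchors. With probability at least $1-1/n$, for every $R$-tree-like $u$ and every $v\ne u$,*

$$uv\in E(G)\iff\|D_{\mathcal A}(u)-D_{\mathcal A}(v)\|_\infty\le1 .$$

## Limitations

**Exact and vanishing error.** The constant $\kappa_d$ is sharp for identifying every node. For vanishing error with $O(\log n)$ anchors, we prove success when $\gamma<\kappa_d$ and worst-case failure at any fixed positive excess. The range between them remains open.

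**Spectral codes.** Achievability holds with arbitrary additional coordinates. The lower bound uses invariance, so it does not cover symmetry breaking by an arbitrary basis of a repeated eigenspace.

**Scope.** The results are asymptotic and concern regular graphs of fixed degree. We report no experiments and make no claim about trained models.

## References

- M. Abért, Y. Glasner, and B. Virág. 2016. The measurable Kesten theorem. *Annals of Probability*, 44.
- N. Alon, S. Ganguly, and N. Srivastava. 2021. High-girth near-Ramanujan graphs with localized eigenvectors. arXiv:1908.03694.
- D. J. Altschuler. 2026. Long-range expanders: construction and cutoff. arXiv:2609.14945.
- B. Bollobás. 1980. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1.
- J. Díaz, H. Hartle, and C. Moore. 2025. The metric dimension of sparse random graphs. arXiv:2504.21244.
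- F. Harary and R. A. Melter. 1976. On the metric dimension of a graph. *Ars Combinatoria*, 2.
- J.-T. Hsieh, T. McKenzie, S. Mohanty, and P. Paredes. 2024. Explicit two-sided unique-neighbor expanders. In *STOC*.
- J. Huang, T. McKenzie, and H.-T. Yau. 2024. Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263.
- N. Kahale. 1995. Eigenvalues and expansion of regular graphs. *Journal of the ACM*, 42.
- P. Li, Y. Wang, H. Wang, and J. Leskovec. 2020. Distance encoding: Design provably more powerful neural networks for graph representation learning. In *NeurIPS*.
- D. Lim et al. 2023. Sign and basis invariant networks for spectral graph representation learning. In *ICLR*.
- E. Lubetzky and Y. Peres. 2016. Cutoff on all Ramanujan graphs. arXiv:1507.04725.
- A. Marcus, D. Spielman, and N. Srivastava. 2015. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182.
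- C. Mathieu and H. Zhou. 2021. A simple algorithm for graph reconstruction. In *ESA*.
- T. McKenzie and S. Mohanty. 2021. High-girth near-Ramanujan graphs with lossy vertex expansion. In *ICALP*.
- E. Nestoridi and P. Sarnak. 2021. Bounded cutoff window for the non-backtracking random walk on Ramanujan graphs. arXiv:2103.15176.
- N. T. Sardari. 2019. Diameter of Ramanujan graphs and random Cayley graphs. arXiv:1511.09340.
- P. J. Slater. 1975. Leaves of trees. *Congressus Numerantium*, 14.
- H. Stark and A. Terras. 1996. Zeta functions of finite graphs and coverings. *Advances in Mathematics*, 121.
- Z. Yan, Z. Xie, C. Liu, Y. Lv, R. Duan, Y. Wang, and B. Zeng. 2026a. Information-theoretic limits of positional identifiability under hybrid graph encodings. See also arXiv:2603.25030.
- Z. Yan, Y. Li, H. Li, Z. Xie, C. Liu, Z. Tu, and Y. Wang. 2026b. Converse and collision-based achievability for node localization with hybrid distance-spectral graph positional encodings. arXiv:2608.30152.
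- J. You, R. Ying, and J. Leskovec. 2019. Position-aware graph neural networks. In *ICML*.

## A Proofs for Section 4

Throughout the appendix, put

$$\nu=\frac{\sqrt q}{q-1}\,\varepsilon,\qquad\Theta(z)=\int_0^{\min\{z,z_0\}}\frac{2\,dz'}{\Psi(z')} .$$

Then $\Theta(z_0)=\tau$ and $q^{\tau/\nu}=e^{\kappa_d/\varepsilon}$.

### A.1 Proof of Lemma 1

Non-backtracking walks of length $\ell$ are counted by the entries of $P_\ell(A)$, where

$$P_\ell(2\sqrt q\,\theta)=q^{\ell/2}\big(U_\ell(\theta)-q^{-1}U_{\ell-2}(\theta)\big)$$

and the $U_j$ are the Chebyshev polynomials of the second kind.

Since $\ell$ is odd, $P_\ell\le0$ to the left of $-2\sqrt q$. On $[-2\sqrt q,\,2\sqrt q\cosh s_0]$ we have $P_\ell\le2(\ell+1)q^{\ell/2}e^{\ell s_0}$. These ranges cover every eigenvalue other than $d$, because $\mu_2\le2\sqrt q\cosh s_0$.

For a unit vector supported on $W$, the constant eigenvector contributes at most $dq^{\ell-1}|W|/n\le2$ to the quadratic form. So the nonnegative symmetric matrix $P_\ell(A)|_{W\times W}$ has spectral radius at most $3(\ell+1)q^{\ell/2}e^{\ell s_0}$. Its $j$th power counts, among other walks, every non-backtracking walk of length $j\ell$ in $G[W]$. Let $j\to\infty$. ∎

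### A.2 Proof of Lemma 2

Put $t=q^{-1/2}e^{-s}$. Index matrices by the half-edges $\xi$ of the links in $\mathcal E$, and let $x_\xi$ be the vertex of $\xi$. Let $\Xi$ exchange the two halves of each link. Set

$$\Gamma(\xi,\xi')=t^{1+d_T(x_\xi,x_{\xi'})}$$

if $\xi\ne\xi'$ and their vertices lie in the same component of $T[W]$. All other entries of $\Gamma$ are zero.

An entry of $(\Gamma\Xi)^j$ sums $t^{\text{length}}$ over walks that alternate between a forest path and a link. These are distinct non-backtracking walks in $G[W]$. Since $t\rho(W)<1$, the series $\sum_j(\Gamma\Xi)^j$ converges. Thus $\Gamma\Xi$ has spectral radius below $1$.

Define $\Pi(\xi,x)=\sqrt{1-t^2}\,t^j$ if $x$ is the $j$th ancestor of $x_\xi$ with $J\le j\le K$, and $\Pi(\xi,x)=0$ otherwise. Let $B$ be the diagonal part of $t\Pi\Pi^\top$. Summing geometric series over common ancestors gives

$$0\le t\Pi\Pi^\top-B\le\Gamma\ \text{ entrywise},\qquad\|B\|\le q^{-J}\le\tfrac12 .$$

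The spectral radius is monotone on nonnegative matrices. Hence, for every $\theta\in[0,1]$, the matrix

$$\Xi+\theta B-\theta t\Pi\Pi^\top=\big(I-\theta(t\Pi\Pi^\top-B)\Xi\big)\Xi$$

is invertible. So is $\Xi+\theta B$.

By Sylvester's determinant identity, the symmetric matrix $I-\theta t\Pi^\top(\Xi+\theta B)^{-1}\Pi$ is therefore invertible for all these $\theta$. It equals $I$ at $\theta=0$, so it is positive definite at $\theta=1$. Since $\|(\Xi+B)^{-1}-\Xi\|\le2q^{-J}$, every $f\in\mathbb R^W$ satisfies

$$t\langle\Pi f,\Xi\Pi f\rangle-2q^{-J}t\|\Pi f\|^2\le\|f\|^2.\tag{4}$$

Take $f(x)=q^{-|x|/2}\psi(x)$. Then $(\Pi f)(\xi)=\sqrt{1-t^2}\,hf(x_\xi)$. The levels of the two ends of a link differ by at most one. So a link $xy$ contributes at least

$$e^{-s}(1-t^2)h^2\,\omega_{xy}\big(2\psi(x)\psi(y)-4q^{1-J}\big)$$

to the left side of (4).

Each vertex of $W$ has at most $q$ children, so no level contributes more to $\|f\|^2$ than level $r_0$. Finally, $1-t^2\ge(q-1)/q$. ∎

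### A.3 A coarse bound on link weight

Suppose $\varepsilon(G)\le\varepsilon\le1$ and $|S|\le d+2$. Choose $C_0=C_0(d)$ such that the ball of radius $r$ about $S$ always has at most $C_0q^r$ vertices. Let $E$ be an integer with $C_0q^E\le n$. Write $\Omega[r,r')$ for the total weight of the links with level in $[r,r')$.

We claim that

$$\Omega[r,r+L)\le C\Big(\varepsilon L+\frac{\ln^2L}L\Big)\qquad\text{if }6\le L\le\tfrac13\min\{r,E-r\}.\tag{5}$$

Apply Lemma 2 with $r_0=r-L$, $r_1=r+L$, $J=3$, $K=L$ and $\psi=1$. Here $|W|\le nq^{-2L}$, so Lemma 1 allows $s=s_0+C\ln L/L$. This $s$ is bounded and satisfies $sL\ge1$, which gives $h\ge c/s$. Also $2-4q^{-2}\ge1$, and each level has mass at most $C_0$. Hence $\Omega[r,r+L)\le Cs^2L$, proving (5).

Covering an interval by pieces of geometrically varying length, we obtain

$$\Omega[r,r')+\Omega[E-r',E-r)\le C\Big(\varepsilon r'+\frac{\ln^2r}r\Big)\qquad(18\le r\le r'\le E/2).\tag{6}$$

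### A.4 Proof of Theorem 3

Since $u\in\Delta(u,v)$, we may assume that $\min\{n,e^{\kappa/\varepsilon}\}$ is large. After increasing $\varepsilon$ if necessary, we may also assume $e^{\kappa/\varepsilon}\le n$. All $o(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform in $G,u,v$.

Put $E=\lfloor\log_q(e^{\kappa/\varepsilon}/C_0)\rfloor$, so that

$$\nu E=(1+o(1))\,\tau\kappa/\kappa_d.\tag{7}$$

Take $S=\{u,v\}$, and choose a tied parent whenever one is available. Let $p_r$ and $w_r$ be the resolving and tied masses on level $r$, and put $z(r)=\sqrt{p_r/w_r}\in[0,\infty]$. It suffices to bound $p_{E-R_0}$ below by a positive constant, for some constant $R_0$.

**Step 1: Bookkeeping.** A vertex with a tied neighbor on the preceding level is tied. A vertex with only one neighbor on the preceding level has the same type as that neighbor.

Call a tied child of a resolving parent a *conversion*. A conversion has a link to the preceding level, and all its neighbors on that level are resolving. Charge it to one such link.

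A vertex on level $r\ge1$ has $q$ children, less one for each link at it. The masses therefore change in only two ways:

- Each link end on level $r$ removes mass $q^{-r-1}$ of its own type from level $r+1$.
- Each conversion on level $r+1$ moves mass $q^{-r-1}$ from resolving to tied.

Each of these amounts is at most the weight of the responsible link. In particular, for $1\le r<r'$,

$$|p_r-p_{r'}|+|w_r-w_{r'}|\le4\,\Omega[r-1,r').\tag{8}$$

**Step 2: The first and last levels.** Let $u$ be $4R_0$-tree-like, with $R_0\ge19$.

If $d_G(u,v)>2R_0$, then $p_{R_0}\ge1$ and $w_{R_0}=0$.

Otherwise, level $R_0$ can be computed in the $d$-regular tree. The $q$ outward branches at each of $u$ and $v$ give $p_{R_0}\ge2$. Tied vertices descend from the midpoint of the path from $u$ to $v$. Their mass is largest when $d_G(u,v)=2$, in which case it equals $(q-1)/q^2$.

In both cases $p_{R_0}\ge1$ and $z(R_0)\ge z_0$.

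Define $\theta,\zeta,p_*>0$ by

$$3\theta=\tau(1-\kappa/\kappa_d),\qquad\Theta(\zeta)=\theta,\qquad p_*=\frac{e^{-\tau}\zeta^2}{3(1+\zeta^2)} .$$

Note that $\varepsilon E=O(1)$ and that $\Theta(\sqrt{p/w})$ is a uniformly continuous function of $p/(p+w)$. By (6) and (8), we can fix a small $\delta>0$ and a large $R_0$ with two properties:

- On level $\lceil\delta E\rceil$, we have $p+w\ge1/2$ and $\Theta(z)\ge\tau-\theta$.
- Between any two levels in $[E-2\delta E,\,E-R_0]$, the mass $p$ changes by at most $p_*/2$.

Set $R=4R_0$.

**Step 3: One slab.** Put

$$L=\lfloor\varepsilon^{-3/4}\rfloor,\qquad K=\lfloor\varepsilon^{-3/5}\rfloor,\qquad J=\lceil\ln(1/\varepsilon)\rceil .$$

Consider a slab $[r,r+L]\subseteq[\delta E,E-\delta E]$, and write $p,w,z$ for the values on level $r$.

By (5), $\Omega[r-1,r+L)=O(\varepsilon L)$. By (5) with length $K$, the links of level in $[r-1,r+K)$ or of level $r+L-1$ have total weight $o(\varepsilon L)$.

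Let $\mathcal E$ consist of the links of level in $[r+K,r+L)$. Lemma 1, with $\ell$ of order $\delta E$, allows $s=(1+o(1))s_0$. Since $sJ\to0$ and $sK\to\infty$, we have $h=(1+o(1))/s$. Lemma 2 with $r_0=r$ and $r_1=r+L$ gives

$$2\sum_{xy\in\mathcal E}\omega_{xy}\psi(x)\psi(y)\le\nu L\sum_{|x|=r}q^{-r}\psi(x)^2+o(\varepsilon L).\tag{9}$$

A link removes total mass at most twice its weight. Taking $\psi=1$ therefore gives

$$p_{r+L}+w_{r+L}\ge(1-\nu L)(p+w)-o(\varepsilon L).$$

Starting from level $\lceil\delta E\rceil$, there are $O(1/(\varepsilon L))$ consecutive slabs. By (7), $p+w\ge e^{-\tau}/3$ at all their endpoints.

We now prove that

$$z\ge\zeta\quad\Longrightarrow\quad\Theta(z)-\Theta(z(r+L))\le(1+o(1))\,\nu L.\tag{10}$$

The masses change by $O(\varepsilon L)=o(1)$ across the slab. If $z\ge2z_0$, the left side of (10) is therefore zero. So assume $\zeta\le z\le2z_0$. Then $p$ and $w$ are bounded below, and

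$$z-z(r+L)=\alpha(p-p_{r+L})+\beta(w_{r+L}-w)+o(\varepsilon L),\qquad\alpha=\frac z{2p},\quad\beta=\frac z{2w}.\tag{11}$$

Use Step 1 to distribute the two main terms of (11) among the links of $\mathcal E$, with error $o(\varepsilon L)$. Classify a link of weight $\omega$ by how many of its ends descend from tied vertices of level $r$.

- *Neither end.* If the link is charged with a conversion, it contributes $\alpha\omega+(\alpha+\beta)\omega-\beta\omega/q$. Otherwise it contributes at most $2\alpha\omega$.
- *One end.* The link is not charged with a conversion, by the choice of parents. If that end is the shallower one, both ends are tied and the contribution is nonpositive. If it is the deeper one, the contribution is at most $(\alpha-\beta/q)\omega$. If the two ends share a level, it is at most $(\alpha-\beta)\omega/\sqrt q$.
- *Both ends.* The contribution is nonpositive.

Let $X$ and $Y$ be the total weights of the first two classes. Define bounded numbers $x,y\ge0$ by $2X=x\nu Lp$ and $Y=y\nu L\sqrt{pw}$. Then

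$$\begin{aligned}z-z(r+L)&\le\big(2\alpha+\beta-\beta/q\big)X+(\alpha-\beta/q)_+Y+o(\varepsilon L)\\&=\frac{\nu L}2\Big[x\Big(z+\frac{q-1}{2q}z^3\Big)+y\Big(1-\frac{z^2}q\Big)_++o(1)\Big].\end{aligned}$$

In (9), take $\psi$ proportional to $1/\sqrt p$ below the resolving vertices of level $r$, and to $y/\sqrt w$ below the tied ones. This gives $x+2y^2\le1+y^2+o(1)$, that is,

$$x\le1-y^2+o(1).$$

By (2), $z-z(r+L)\le\frac12\nu L(\Psi(z)+o(1))$. This proves (10).

**Step 4: Summation.** Apply (10) to consecutive slabs, from level $\lceil\delta E\rceil$ until level $E-2\delta E$ is first passed. By induction and (7), every endpoint satisfies

$$\Theta(z)\ge\tau-\theta-(1+o(1))\nu E=2\theta-o(1)>\theta .$$

So the condition $z\ge\zeta$ persists, and $p\ge p_*$ at the last endpoint. Step 2 then gives $p_{E-R_0}\ge p_*/2$. Hence

$$|\Delta(u,v)|\ge\tfrac12p_*q^{E-R_0}\ge ce^{\kappa/\varepsilon}.\qquad∎$$

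### A.5 Proof of Theorem 4

We build a gadget that follows the maximizer in (2), and then plant many copies of it in a host graph.

Fix $\delta\in(0,1)$ with $\kappa_d/(1-\delta)<\kappa$. In this proof, set

$$K=\lfloor\varepsilon^{-1/4}\rfloor,\qquad\Lambda=q^{K-1},\qquad h=(1-\delta)\nu K,\qquad b=(1-\delta/2)\varepsilon/\sqrt q .$$

Then $h^2=o(\varepsilon)$, and $\Lambda$ exceeds every fixed power of $1/\varepsilon$ as $\varepsilon\to0$.

For any orientation of a $d$-regular graph and any finitely supported real $f$, expanding the squares gives

$$\Big\langle f,\Big(2-\frac A{\sqrt q}\Big)f\Big\rangle=\sum_{x\to y}\Big(f(y)-\frac{f(x)}{\sqrt q}\Big)^2-\frac{q-1}q\sum_x\big(\mathrm{indeg}(x)-1\big)f(x)^2.\tag{12}$$

**Step 1: Blocks.** A *block* is an edge, called its stem, followed by a complete $q$-ary tree of height $K-1$. Its edges point toward its $\Lambda$ leaves. The non-leaf vertices of the $q$-ary tree are its *inner* vertices.

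*Claim. Let $0<\vartheta\le1/h$, and let $0\le m\le\Lambda$ be an integer with $\vartheta m/\Lambda\le(1+\delta/4)h$. Mark $m$ leaves that have distinct ancestors at height*

$$j=\lfloor\log_q\min\{\Lambda/m,\ h^{-2}\}\rfloor .$$

*For small $\varepsilon$, every real $f$ on the block satisfies*

$$\sum_{x\to y}\Big(f(y)-\frac{f(x)}{\sqrt q}\Big)^2+b\sum_{\text{inner}}f^2\ \ge\ \frac{q-1}q\,\frac\vartheta{1+\vartheta}\sum_{\text{marked}}f^2.\tag{13}$$

We call $\vartheta$ the *parameter* of the marks. To prove the claim, subtract the right side and eliminate variables from the leaves upward. Use

$$\Big(f(y)-\frac{f(x)}{\sqrt q}\Big)^2-Uf(y)^2\ge-\frac1q\,\frac U{1-U}f(x)^2\qquad(U<1).$$

After the subtree below $x$ is eliminated, a term $-U_xf(x)^2$ remains.

Discard the terms containing $b$ up to height $j$. At height $i\le j$ above a marked leaf, induction gives

$$\frac1{U_x}=\frac q{q-1}\Big(1+\frac{q^i}\vartheta\Big).$$

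At the other vertices of that height, $U_x=0$. So at height $j$ all values are $O(\vartheta q^{-j})=O(h)$. Their average is at most

$$\frac{q-1}q\,\frac{\vartheta m}\Lambda\le\Big(1-\frac{3\delta}4\Big)\frac{K\varepsilon}{\sqrt q}.$$

Above height $j$, $U_x$ is the average of $U_y/(1-U_y)$ over the children $y$ of $x$, minus $b$. Since $Kb=O(h)$ and $Kh=o(1)$, all values remain $O(h)$ in absolute value. Their average therefore falls by $b-O(h^2)$ at each height.

There are $K-1-j=(1-o(1))K$ such heights, so the value at the top is negative. This proves (13).

**Step 2: The gadget.** Take a path $u,o,v$ in the $d$-regular tree, together with all vertices within distance $2$ of $\{u,v\}$. Orient these edges away from $o$.

Proceed in rounds. In each round, attach enough blocks to every vertex of the last level to make its degree $d$. Then identify certain pairs of the new leaves. Every edge joins consecutive levels, where the level of a vertex is its distance to $\{u,v\}$.

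A block is a $u$-block, a $v$-block, or tied, according as its attachment vertex is closer to $u$, closer to $v$, or tied. Let $P$ count the $u$-blocks and $v$-blocks of the current round, and let $Q$ count its tied blocks. Put $z=\sqrt{P/Q}$. In the first round $z=z_0$, and we identify nothing. Afterwards $Q\ge\Lambda$.

We maintain an involution $\sigma$ that exchanges $u$ and $v$ and fixes no block. If $q$ is odd, it pairs the $q-1$ other neighbors of $o$. If $q$ is even, it fixes them and pairs the $q$ blocks at each. All choices below are made symmetrically under $\sigma$.

In a later round with $P>0$, let $y$ be a maximizer in (2), and put

$$P'=2\lfloor y^2P/2\rfloor,\qquad\vartheta=\max\{h,\sqrt{P'/Q}\},\qquad Y=2\lfloor h\Lambda P'/(2\vartheta)\rfloor .$$

Select $P'$ of the $P$ resolving blocks, and identify leaves in two ways.

1. In each unselected resolving block, mark $2\lfloor h\Lambda/2\rfloor$ leaves, with parameter $1$. Pair up the marks within each $u$-block. For each pair $\{\ell,\ell'\}$, identify $\ell$ with $\sigma\ell'$ and $\ell'$ with $\sigma\ell$.
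2. Distribute $Y$ marks as evenly as possible among the selected blocks, with parameter $\vartheta$. Distribute another $Y$ among the tied blocks, with parameter $1/\vartheta$. Identify the two sets of marks by a bijection that commutes with $\sigma$.

Every identified vertex is tied, and $\sigma$ fixes none of them.

Step 3 shows inductively that $z\le z_0$. Given this, the claim applies to every block. Indeed, a selected block has at most $\min\{\Lambda,\,h\Lambda/\vartheta+1\}$ marks, and a tied block has at most $h\Lambda\vartheta+1$. Place the marks as the claim prescribes.

**Step 3: Size of the gadget.** If $z\le h$, then $y=1$, $\vartheta=h$ and $Y=\Lambda P$. In that case the round leaves no resolving leaf.

Suppose $h<z\le z_0$, and let $X$ be the number of marks of the first kind. The next round has

$$P^+=q(\Lambda P-X-Y),\qquad Q^+=q\Lambda Q-Y+\tfrac12(q-1)X .$$

Since $P\ge h^2\Lambda\to\infty$,

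$$X=h\Lambda P\,(1-y^2+o(1)),\qquad Y=h\Lambda\sqrt{PQ}\,(y+o(1)).$$

The second formula also holds when $\sqrt{P'/Q}<h$. In that case $y\ne1$, so $z$ is bounded below and $y=o(1)$.

Substitution gives $(z^+)^2=z^2-hz(\Psi(z)+o(1))$, and hence

$$z^+\le z-\tfrac h2\big(\Psi(z)-o(1)\big).$$

Thus $\Theta(z)$ falls by at least $(1-o(1))h$ in each such round. The process ends within $(\tau+o(1))/h$ rounds.

Add one final round with no identifications, and call its leaves *terminals*. All terminals are tied, have degree one, and lie on the same level. The depth of the gadget is at most $(\tau+o(1))/((1-\delta)\nu)$. So for small $\varepsilon$ it has at most $e^{\kappa'/\varepsilon}$ vertices, for a fixed $\kappa'<\kappa$.

**Step 4: Spectrum and girth of the gadget.** Attach infinite $q$-ary trees at the terminals, oriented outward. The only negative terms in (12) come from identified vertices, which have indegree two.

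Each identified vertex is marked in two blocks, with reciprocal parameters. The two factors $\vartheta/(1+\vartheta)$ therefore sum to one. Summing (13) over all blocks shows that

$$\langle f,Af\rangle\le\big(2\sqrt q+(1-\delta/2)\varepsilon\big)\|f\|^2.\tag{14}$$

A deepest vertex of any cycle is an identified vertex. In at least one of its two blocks, $m/\Lambda=O(h)$, so that block's height $j$ tends to infinity. The cycle must leave this block through its stem or through another marked leaf. Its length is therefore at least $j$, which exceeds $g$ for small $\varepsilon$.

**Step 5: Planting.** Put $L=\lceil\varepsilon^{-3/4}\rceil=o(\ln N)$. A uniformly random $d$-regular graph $H_0$ on $N$ vertices has the following properties.

- Its girth is at least $g$ with probability bounded away from zero (Bollobás, 1980).
- With probability tending to one, $\mu_2(H_0)\le2\sqrt q+N^{-1/2}$ (Huang et al., 2024, Theorem 1.1).
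- With probability tending to one, all but $o(N)$ edges have acyclic $L$-neighborhoods. This follows from Markov's inequality, since a given edge fails in the configuration model with probability $O(q^{2L}/N)$.

Fix $H_0$ with all three properties. Every $d$-regular graph has a 2-lift whose new eigenvalues are all at most $2\sqrt q$ (Marcus et al., 2015). Let $H$ be such a lift of $H_0$. It has girth at least $g$, a fixed-point-free involution, and $\mu_2(H)\le2\sqrt q+o(\varepsilon)$.

Take $M=2\lceil2Ne^{-\kappa/\varepsilon}\rceil$ copies of the gadget. Their total number of terminals is divisible by four; call it $4M'$. Since $M'q^{2L}=o(N)$, we can greedily choose $M'$ edges of $H_0$ whose $L$-neighborhoods are disjoint and acyclic.

Delete both lifts of each chosen edge from $H$. Identify their $4M'$ endpoints with the terminals, by a bijection that respects the involutions. The resulting graph $G$ is simple and $d$-regular, with $2N\le n\le3N$. It has an automorphism that exchanges $u$ and $v$ in every gadget. A cycle using both host edges and gadget edges has length at least $L$, so the girth is at least $g$.

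To bound $\mu_2(G)$, put

$$\varphi(x)=\frac\pi2\min\Big\{1,\frac{d_G(x,\text{gadgets})}L\Big\},\qquad f_1=f\cos\varphi,\qquad f_2=f\sin\varphi .$$

Then $\|f_1\|^2+\|f_2\|^2=\|f\|^2$, and

$$\langle f,Af\rangle-\langle f_1,Af_1\rangle-\langle f_2,Af_2\rangle=\sum_{x,y}A_{xy}f(x)f(y)\big(1-\cos(\varphi(x)-\varphi(y))\big)\le\frac C{L^2}\|f\|^2 .$$

The function $f_1$ is supported on disjoint gadgets with trees attached, so (14) applies to it.

The function $f_2$ vanishes on the gadgets, so its quadratic form is the same in $G$ and in $H$. On the hyperplane $\sum_xf_2(x)=0$, this form is at most $\mu_2(H)\|f_2\|^2$.

Since $L^{-2}=o(\varepsilon)$, the min–max principle gives $\mu_2(G)\le2\sqrt q+\varepsilon$. This is less than $d$, so $G$ is connected.

Finally, fix one gadget. Every path from its $u$ or $v$ to an outside vertex passes through a terminal. All its terminals lie at one common distance from both $u$ and $v$. Hence $\Delta(u,v)$ is contained in the gadget. The automorphism gives $Z(u)=Z(v)$.

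Each gadget without an anchor therefore contains a colliding pair. By (1),

$$\mathrm{Err}^*(F)\ge\frac{M-k}n\ge e^{-\kappa/\varepsilon}-\frac kn.\qquad∎$$

### A.6 Proof of Corollary 5

A random set of $k$ anchors misses $\Delta(u,v)$ with probability at most $\exp(-k|\Delta(u,v)|/n)$. For $\kappa<\kappa_d$ and $R$-tree-like $u$, Theorem 3 makes this at most $n^{-3}$ once

$$k\ge\frac3c\max\{1,\ n^{1-\kappa/\gamma}\}\ln n .$$

By a union bound, every $R$-tree-like vertex then has a unique code with probability at least $1-1/n$. Taking $\kappa=\gamma$ proves the first statement of (a). Letting $\kappa\uparrow\kappa_d$ slowly proves (b).

Now drop the girth assumption. A unit vector with support of bounded size satisfies $\langle f,Af\rangle\le\mu_2+O(1/n)$. So every subsequential local weak limit is an infinite $d$-regular unimodular graph with adjacency spectral radius at most $2\sqrt q$. Such a graph is almost surely the tree (Abért et al., 2016). Hence all but $o(n)$ vertices are $R$-tree-like, and the error tends to zero.

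For the last statement of (a), the Poincaré inequality gives

$$\mathrm{Var}_v\,d_G(v,a)\le\frac d{2(d-\mu_2)}=O(1)$$

for every $a$. By Markov's inequality, all but $\delta n$ vertices have profiles in one Euclidean ball of radius $O(\sqrt{k/\delta})$ in $\mathbb R^k$. This ball contains $e^{O_\delta(k)}$ integer points. For $k=o(\ln n)$ we obtain $|\mathrm{Im}(D_{\mathcal A})|\le\delta n+o(n)$, and $\delta>0$ is arb�itrary.

For (c), apply Theorem 4 with $\kappa_d<\kappa<\gamma$ and $\varepsilon=\gamma/\ln(3N)$. Injectivity then requires $k\ge n(3N)^{-\kappa/\gamma}$. Let $\kappa\downarrow\kappa_d$ and $g\to\infty$ sufficiently slowly with $N$. ∎

### A.7 Proof of Corollary 6

The forward implication is the triangle inequality. For the converse, suppose $d_G(u,v)\ge2$. Let $S'$ be the closed neighborhood of $v$, and take $S=\{u\}\cup S'$.

Call $x$ *separating* if $d_G(x,u)<d_G(x,S')$. Such a vertex satisfies $d_G(x,v)\ge d_G(x,u)+2$.

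If $u$ is $4R_0$-tree-like, at least $q$ of its branches avoid $v$. The separating mass on level $R_0$ is therefore at least $1$.

A child of a separating vertex is separating unless it has a link to the preceding level. As in Step 1 of A.4, each link reduces the separating mass by at most three times its weight.

Put $E=\lfloor\log_q(n/C_0)\rfloor$. By (5) and (6), the total loss up to level $E-R_0$ is at most

$$C\Big(\gamma_0+\frac{\ln^2R_0}{R_0}\Big).$$

This is below $1/2$ for small $\gamma_0$ and large $R_0$. So at least $q^{E-R_0}/2\ge cn$ vertices are separating. The union bound of A.6 completes the proof. ∎
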